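# Exact minimax constants in anisotropic multi-index denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ variables is observed in Gaussian white noise. It has smoothness $s_i$, measured in $\mathbb L_{p_i}$, in direction $i$, and the error is measured in $\mathbb L_p$, $1\le p<\infty$. We determine the minimax risk up to a factor $1+o(1)$ in the whole dense zone. The constant is the largest Bayes risk of a stationary random field, and a single estimator attains it on all the balls of this zone. On the frontier of the zone, when $p>\max(2,p_1,\dots,p_d)$, we find the exact logarithmic factor and identify the constant with that of a Gagliardo–Nirenberg inequality.

*Mathematics Subject Classification:* 62G05, 62C20

*Key words:* Anisotropic Besov spaces – Exact constant – Sharp adaptation – Oracle inequality – Stationary random field

## 1. Introduction

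A function of several variables may be smooth in one direction and rough in another, and its irregularities may be spread differently along each axis. Kerkyacharian, Lepski and Picard [13] studied the recovery of such a function from
$$X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),\tag{1}$$
when $f$ has smoothness $s_i$ in $\mathbb L_{p_i}$ in direction $i$ and the error is measured in $\mathbb L_p$. Put
$$\frac1{\bar s}=\sum_{i=1}^d\frac1{s_i},\qquad \Gamma=\sum_{i=1}^d\frac1{s_i}\Big(\frac p{p_i}-1\Big).$$
They assumed embedding conditions, and that the positive terms of $\Gamma$ add up to less than 2. Their local bandwidth selector then attains the rate $\varepsilon^{2\bar s/(2\bar s+1)}$ when the smoothness is known, and loses logarithmic factors when it is not. They treated a sparse case in [14]. Lepski [16] later constructed adaptive estimators of optimal order in the *dense zone* $\Gamma<2$, and showed that the rate is slower outside it. On the *frontier* $\Gamma=2$ his bounds differ by a logarithmic factor. All these results leave at least a constant factor undetermined.

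Exact constants have been found in other problems: for ellipsoids in $\mathbb L_2$ [21, 6], for Hölder classes in the sup-norm [15, 1], for analytic functions in $\mathbb L_p$ [9], and for Besov bodies of wavelet coefficients in $\mathbb L_2$ [4, 26]. These results do not cover the problem of [13], where neither the constraints nor the loss separate in a basis.

We prove three results.

* Theorem 1 is an $\mathbb L_p$ oracle inequality with leading constant one, for selection among arbitrary estimators.
* Theorem 2 gives the exact minimax constant whenever $\Gamma<2$, with no embedding condition. One estimator, depending only on $p$, $d$, $\varepsilon$ and the domain, attains it on every ball. Adaptation therefore costs nothing, even in the constant.
* Theorem 3 gives the exact asymptotics of the risk when $\Gamma=2$ and $p>\max(2,p_1,\dots,p_d)$.

The estimator of Theorem 3 uses the parameters of the ball. The rest of the frontier and the zone $\Gamma>2$ are not treated.

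Our construction borrows several ideas. Its pilot estimator thresholds tensor-product wavelets, as in [20], with thresholds chosen by Lepski's method, as in [12]. The selection uses the splitting of white noise [19] and the pairwise comparisons of [13, 8]. It rests on the discovery of Lepski, Nemirovski and Spokoiny [17] (see also [11]) that a norm can be estimated slightly more accurately than the function itself. Competing with all sliding-window rules is the principle of universal denoising [25, 23], and the minimax–Bayes approach is that of [21, 4]. The main difficulty caused by unequal $p_i$ is to localize a function without increasing any of its $d$ seminorms. Proposition 2 and Lemma 4 deal with it.

Section 2 sets up the model. Section 3 constructs the estimator and states the oracle inequality. Section 4 states the minimax results. Sections 5, 6 and 7 prove the three theorems, and the technical statements are proved in the appendix.

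## 2. Model, regularity assumptions

Let $\mathcal D$ be a bounded open cube containing $[0,1]^d$. We observe (1) on $\mathcal D$, where $f$ is integrable and vanishes outside $\mathcal D$. Fix $1\le p<\infty$. We write $\|\cdot\|$ for the norm of $\mathbb L_p([0,1]^d)$, $\|\cdot\|_q$ for that of $\mathbb L_q(\mathbb R^d)$, and $|Z|_q$ for the $\mathbb L_q$ norm of a random variable. The risks are
$$R_\varepsilon(\hat f,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^p,\qquad R_\varepsilon(\mathcal F)=\inf_{\hat f}R_\varepsilon(\hat f,\mathcal F).$$
We allow randomized estimators. By Jensen's inequality, averaging over the randomization does not increase the risk. In particular we may add independent noise outside $\mathcal D$ and assume that (1) is observed on $\mathbb R^d$.

Let $\vartheta=(s_i,p_i,l_i)_{i\le d}$, where $1\le p_i\le\infty$, $l_i$ is an integer and $0<s_i<l_i$. Let $\Delta_{i,t}=\Delta^{l_i}_{te_i}$ be the difference of order $l_i$ and step $t$ in direction $i$. Put
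$$[f]_i=\sup_{t>0}t^{-s_i}\|\Delta_{i,t}f\|_{p_i}.$$
For $L\in(0,\infty)^d$, the ball $B=B(\vartheta,L)$ consists of the functions $f$ as above with $[f]_i\le L_i$ for all $i$. These are the balls of [13], with one radius per direction.

For a bandwidth $h$, write $V_h=\prod h_i$ and $h.x=(h_ix_i)_i$. Define
$$w_0=\frac{2\bar s}{2\bar s+1},\qquad w_i=\frac{w_0}{2s_i},\qquad r_\varepsilon=\varepsilon^{w_0}\prod_{i=1}^d L_i^{w_i},\qquad \bar h_i=(r_\varepsilon/L_i)^{1/s_i}.$$
Then
$$\sum_{i=0}^dw_i=1,\qquad r_\varepsilon=\varepsilon V_{\bar h}^{-1/2},\qquad \sum_{i=1}^d\frac{pw_i}{p_i}=1+\frac{w_0}2(\Gamma-2).\tag{2}$$
The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or on $f\in B$.

For $k\in C_c^\infty(\mathbb R)$, let $k_{i,b}$ be convolution with $b^{-1}k(\cdot/b)$ in direction $i$. Call $k$ *accurate* if it is even, $\int k=1$, and its moments of orders $1,\dots,\max l_i-1$ vanish. The following lemma is classical.

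**Lemma 1.** *The function $b^{l_i}\partial_i^{l_i}k_{i,b}g$ is an integral of translates of $\Delta_{i,t}g$, $0<t\le b$, against a measure that does not depend on $g$ and has total variation at most $C(k,l_i)$. If $k$ is accurate, the same holds for $g-k_{i,b}g$. In particular, these functions have $\mathbb L_{p_i}$ norm at most $C\sup_{t\le b}\|\Delta_{i,t}g\|_{p_i}$.*

## 3. Nonlinear procedure. Oracle inequality

### 3.1. Preliminaries

#### 3.1.1. Two samples

Put $\ell=\log(1/\varepsilon)$ and $T=\ell^{1/5}$. With an independent white noise $W'$, set
$$X^{(1)}=X_\varepsilon+\varepsilon T^{-1/2}W',\qquad X^{(2)}=X_\varepsilon-\varepsilon T^{1/2}W'.$$
These are independent observations of $f$, with noise levels $\varepsilon_1=\varepsilon\sqrt{1+1/T}\sim\varepsilon$ and $\varepsilon_2=\varepsilon\sqrt{1+T}$.

#### 3.1.2. Pilot estimator

Let $\mathbb T$ be a cube containing $\mathcal D\cup[-1,2]^d$, regarded as a torus. Let $(\psi_{jk})$ be the tensor product of $d$ periodized Meyer bases [18]. Its levels are indexed by $j\in\mathbb N^d$, and level $j$ has $n_j\asymp2^{|j|}$ elements, where $|j|=\sum|j_i|$. Put
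$$\theta_{jk}=n_j^{1/2}\int_{\mathbb T} f\psi_{jk},\qquad y_{jk}=n_j^{1/2}\int_{\mathbb T}\psi_{jk}\,dX^{(1)}=\theta_{jk}+\sigma_j\xi_{jk},\qquad\sigma_j=\varepsilon_1n_j^{1/2}.$$
The $\xi_{jk}$ are independent standard normal variables. Write $\langle\theta_j\rangle_q=(n_j^{-1}\sum_k|\theta_{jk}|^q)^{1/q}$ and $c_p=(2\,\mathbb E\,2^{p|\xi_{jk}|})^{1/p}$.

For $\lambda\in\mathbb N\cup\{\infty\}$, let $S_\lambda$ be soft thresholding at $\lambda\sigma_j$. Call $\lambda$ *admissible* if
$$\langle S_\lambda y_j-S_\mu y_j\rangle_p\le4c_p\sigma_j2^{-\mu}\quad\text{for all integers }0\le\mu\le\lambda.$$
Let $\hat\theta_j=S_\lambda y_j$ for the largest admissible $\lambda$. The pilot is $\tilde f=\sum_j\sum_kn_j^{-1/2}\hat\theta_{jk}\psi_{jk}$. We set $\tilde f=0$ if the series in $j$ does not converge absolutely in $\mathbb L_1(\mathbb T)$. Write $e=f-\tilde f$.

### 3.2. Estimation of norms

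Let $P_j$ be the averaging operator on the dyadic cells of $[0,1]^d$ with sides $2^{-j_i}$. It is a contraction for $\|\cdot\|$, and $P_jP_m=P_{j\wedge m}$. Put
$$I=\{j\in\mathbb N^d:\sqrt\ell\le|j|\le4\ell\},\qquad\rho_j=\varepsilon\,2^{|j|/2}\,T^{-1/4}.$$
Fix an even Schwartz probability density $\zeta$ whose Fourier transform is supported in $[-1,1]$. For $0\le v\le1$, let $\zeta_v$ have Fourier transform $\hat\zeta(\omega/T)\exp(v\omega^2/2)$. This is a deconvolution kernel as in [24]. Set $H_v=|\cdot|^p*\zeta_v$.

Let $m\in I$, let $Q$ be $P_m$ or $P_m-P_{m\wedge j}$, and let $z\in\mathbb L_p([0,1]^d)$ be known. At each point, the noise in $QX^{(2)}$ has variance $v\sigma^2$, where $\sigma=\varepsilon_22^{|m|/2}$ and $v$ is $1$ or $1-2^{|m\wedge j|-|m|}$, respectively. We estimate $\|Qf+z\|$ by
$$\hat N(Qf+z)=\sigma\Big(\int_{[0,1]^d}H_v\big((QX^{(2)}+z)/\sigma\big)\Big)_+^{1/p}.$$

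**Lemma 2.** *For $\varepsilon\le\varepsilon_0(p)$,*
$$\mathbb P\big\{\big|\hat N(Qf+z)-\|Qf+z\|\big|>\rho_m\big\}\le \exp(-\ell^2).$$

### 3.3. Selection rule and oracle inequality

Let $f_1,\dots,f_M$ be any estimators based on $X^{(1)}$ with $\|f_k-\tilde f\|<\infty$. Treating $\tilde f$ and the $f_k$ as known, define
$$\hat A(j)=\max_{m\in I}\big(\hat N((P_m-P_{m\wedge j})e)-\rho_m\big)_+,\qquad\hat j=\arg\min_{j\in I}\big(\hat A(j)+\rho_j\big),$$
$$\hat k=\arg\min_{k\le M}\hat N(P_{\hat j}e+\tilde f-f_k).$$

**Theorem 1.** *Let $\varepsilon\le\varepsilon_0(p,d)$ and $M\le \exp(\ell^2/4)$. For every $f$, with probability at least $1-\exp(-\ell^2/2)$ conditionally on $X^{(1)}$,*
$$\|f_{\hat k}-f\|\le\min_{k\le M}\|f_k-f\|+6\,\mathcal R,\qquad\mathcal R=\min_{j\in I}\big(\|e-P_je\|+\rho_j\big).$$

**Remark:** The remainder does not depend on the candidates, and Proposition 1 shows that it is $o(r_\varepsilon)$ throughout the dense zone. For comparison, the $\mathbb L_p$ selection rule of [7, Corollary 1] has leading constant 3, and for $p>2$ its remainder depends on the candidates. ◇

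### 3.4. Construction of the adaptive estimator

Fix a smooth, even, product probability density $\varphi_1$ supported in $[-\frac12,\frac12]^d$. For integers $a\ge1$, put $\varphi_a=a^d\varphi_1(a\,\cdot)$ and $\bar\varphi_a=\varphi_a*\varphi_a$. Fix a countable, sequentially dense $\mathbb Q$-vector subspace $\mathscr S$ of $C_c^\infty(\mathbb R^d)$ that is stable under differentiation and under convolution with each $\varphi_a$.

A *local rule* is a pair $(a,\Phi)$, where $\Phi$ is a finite sum
$$\Phi(Y)=\sum_\nu c_\nu\cos\big(Y(\psi_\nu)+c'_\nu\big),\qquad c_\nu,c'_\nu\in\mathbb Q,\quad\psi_\nu\in\mathscr S.\tag{3}$$
Here $Y(\psi)=\int\psi\,dY$. Enumerate the local rules once and for all.

For a bandwidth $h$, put $\sigma_h=\varepsilon_1V_h^{-1/2}$ and magnify the data around $t$:
$$Y_{h,t}(\psi)=\frac1{\sigma_hV_h}\int\psi\Big(\frac{t'-t}h\Big)X^{(1)}(dt').$$
Thus $Y_{h,t}(dx)=\sigma_h^{-1}f(t+h.x)\,dx+W_{h,t}(dx)$, with a standard white noise $W_{h,t}$. Define
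$$f_{h,a,\Phi}(t)=\tilde f(t)-\int\bar\varphi_a(x)\tilde f(t+h.x)\,dx+\sigma_h\big\{Y_{h,t}(\bar\varphi_a)-\Phi(Y_{h,t})\big\}.$$
As candidates, take all $f_{h,a,\Phi}$ for which each $1/h_i$ is an integer in $[1,\varepsilon^{-2}]$, the rule is among the first $\ell$, and $a+\sum|c_\nu|\le\ell$. The estimator $f^*_\varepsilon$ is the candidate chosen by the rule of Section 3.3.

## 4. Exact constants over anisotropic Besov balls

### 4.1. Accuracy of the pilot

Let $\omega(\delta)=\sup\{\|e(\cdot+y)-e\|_{\mathbb L_p(\mathbb T)}:|y_i|\le\delta\bar h_i\text{ for all }i\}$.

**Proposition 1.** *Let $\Gamma<2$. Uniformly in $f\in B$ and $\delta>0$,*
$$\big|\,\|e\|_{\mathbb L_p(\mathbb T)}\big|_p\le Cr_\varepsilon,\qquad|\omega(\delta)|_p\le C(\delta^cr_\varepsilon+\varepsilon),\qquad|\mathcal R|_p=o(r_\varepsilon).$$

### 4.2. The dense zone

For a random field $G$ on $\mathbb R^d$, write $[G]_i=\sup_{t>0}t^{-s_i}|\Delta_{i,t}G(0)|_{p_i}$. Let $\mathscr G(\vartheta)$ be the set of stationary fields with $C^\infty$ paths such that $[G]_i\le1$ for all $i$, and $|\partial^\alpha G(0)|_{\max p_i}<\infty$ for all $\alpha\in\mathbb N^d$.

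Let $b(G)=\inf\mathbb E|\hat G-G(0)|^p$. The infimum is over all functions $\hat G$ of the observation $G(x)dx+W(dx)$, $x\in\mathbb R^d$, with $W$ independent of $G$. Put
$$\mathsf C=\mathsf C(\vartheta,p)=\sup_{G\in\mathscr G(\vartheta)}b(G).$$

**Theorem 2.** *For every $\vartheta$ with $\Gamma<2$ and every $L$, we have $0<\mathsf C<\infty$ and*
$$\lim_{\varepsilon\to0}r_\varepsilon^{-p}R_\varepsilon(B)=\lim_{\varepsilon\to0}r_\varepsilon^{-p}R_\varepsilon(f_\varepsilon^*,B)=\mathsf C.$$

**Remarks:**

1. Every ball in Theorems 3 and 4 of [13] is covered. No upper bound on the $s_i$ is needed, and the functions may be unbounded.
2. By the lower bounds of [16], the order $r_\varepsilon^p$ cannot be attained when $\Gamma\ge2$. So the hypothesis cannot be weakened. ◇

### 4.3. The frontier

Let $\Gamma=2$ and $p>\max(2,p_1,\dots,p_d)$. Put
$$\gamma_i=\frac1{s_i}\Big(\frac1{p_i}-\frac1p\Big)>0,\qquad\alpha_i=\frac{pw_i}{p_i},\qquad U=\frac{2p\log(1/\varepsilon)}{(p-2)(2\bar s+1)}.$$
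Then $\sum\gamma_i=2/p$, and $\sum\alpha_i=1$ by (2). For nonzero $g\in C_c^\infty(\mathbb R^d)$, define
$$J_i(g)=\int_0^\infty\frac{\|\Delta_{i,t}g\|_{p_i}^{p_i}}{t^{s_ip_i}}\frac{dt}t,\qquad\mathsf Q(g)=\frac{\|g\|_p^p}{\|g\|_2^{pw_0}\prod_i(J_i(g)/\gamma_i)^{\alpha_i}},\qquad\mathsf G=\sup_g\mathsf Q(g).$$
Thus $\mathsf G$ is the best constant in an anisotropic Gagliardo–Nirenberg inequality.

**Theorem 3.** *Under these assumptions, $0<\mathsf G<\infty$ and*
$$R_\varepsilon(B)=(1+o(1))\,\frac{\mathsf G}{1+pw_0/2}\;U\,(2U)^{pw_0/2}\,r_\varepsilon^p .$$

**Remark:** The $\mathbb L_p$ rate on this frontier is therefore $(\varepsilon^2\ell)^{\bar s/(2\bar s+1)}\ell^{1/p}$. For $d=1$, extra logarithms in the critical case were found in [5]. The ball is defined by a supremum over $t$, whereas the constant involves an integral over $t$. This is because the least favourable functions occupy a continuum of scales. ◇

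## 5. Proof of Theorem 1

Condition on $X^{(1)}$. The rule involves at most $|I|^2+M|I|$ norm estimates. By Lemma 2, all of them are within their tolerance with probability at least $1-\exp(-\ell^2/2)$. We work on this event, and we may assume $\|e\|<\infty$.

Put $\beta_j=\|e-P_je\|$. Since $(P_m-P_{m\wedge j})e=P_m(e-P_je)$, we have $\hat A(j)\le\beta_j$. For any $j\in I$,
$$e-P_{\hat j}e=(1-P_{\hat j})(e-P_je)+(P_j-P_{j\wedge\hat j})e.$$
Hence $\beta_{\hat j}\le2\beta_j+\hat A(\hat j)+2\rho_j$. By the definition of $\hat j$,
$$\beta_{\hat j}+\rho_{\hat j}\le2\beta_j+2\rho_j+\hat A(j)+\rho_j\le3(\beta_j+\rho_j).$$
For every $k$, it follows that
$$\big|\hat N(P_{\hat j}e+\tilde f-f_k)-\|f-f_k\|\big|\le\rho_{\hat j}+\beta_{\hat j}\le3\mathcal R.$$
The definition of $\hat k$ gives the result. □

## 6. Proof of Theorem 2

### 6.1. Step 1: lower bound

Fix $G\in\mathscr G(\vartheta)$ and $\eta>0$. Take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on a set of measure at least $1-\eta$. Put $\chi_S=\chi(\cdot/S)$. Let $r,h$ be the values of $r_\varepsilon,\bar h$ for the radii $L_i/(1+\eta)$.

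With independent copies $G_k$ of $G$, define the prior
$$f=r\,g(\cdot/h),\qquad g(x)=\sum_k(\chi_SG_k)(x-Sk).$$
The sum runs over the $N$ indices $k\in\mathbb Z^d$ with $S(k+[0,1]^d)\subset\prod[0,1/h_i]$. For fixed $S$, $NS^dV_h\to1$. We have $f\in B$ as soon as
$$V_h^{1/p_i}\|\Delta_{i,t}g\|_{p_i}\le(1+\eta)t^{s_i}\quad\text{for all }i\text{ and }t>0.\tag{4}$$

We show that (4) holds with probability tending to one if $S$ is large. By the law of large numbers, $V_h^{1/p_i}\|g\|_{p_i}\le|G(0)|_{p_i}+1$ with probability tending to one. This gives (4) for $t\ge t_0$, where $t_0$ does not depend on $S$.

For $t\le t_0$ and $S$ large, the differences of distinct terms of $g$ have disjoint supports. We use Leibniz' formula
$$\Delta_y^l(\chi g)=\chi\,\Delta_y^lg+\sum_{m=1}^l\binom lm\Delta_y^m\chi\cdot\Delta_y^{l-m}g(\cdot+my).\tag{5}$$
With the moment assumption on the derivatives of $G$, it gives, for $S$ large,
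$$\big(S^{-d}\,\mathbb E\|\Delta_{i,t}(\chi_SG)\|_{p_i}^{p_i}\big)^{1/p_i}\le t^{s_i}+Ct^{l_i}/S\le(1+\eta/2)t^{s_i}.$$
The functions $t\mapsto t^{-s_ip_i}\|\Delta_{i,t}(\chi_SG_k)\|_{p_i}^{p_i}$ are i.i.d. elements of $C[0,t_0]$. They are dominated by the integrable variables $C\|\partial_i^{l_i}(\chi_SG_k)\|_{p_i}^{p_i}$. The uniform law of large numbers now gives (4) for $t\le t_0$. When $p_i=\infty$, the corresponding bounds hold almost surely and no averaging is needed.

Consider a point of block $k$ at which the cutoff equals one. The other blocks are independent of $G_k$. The observation in block $k$ can be simulated from $G_k\,dx+W(dx)$, by multiplying by $\chi_S$ and adding independent noise. So, for the truncated loss $\min(|\cdot|^p,M)$, the Bayes risk for $g$ at this point is at least
$$b_M(G)=\inf\mathbb E\min(|\hat G-G(0)|^p,M).$$
Therefore
$$R_\varepsilon(B)\ge r^p\big\{(1-\eta)NS^dV_h\,b_M(G)-M\,\mathbb P(f\notin B)\big\}.$$

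We have $b_M(G)\uparrow b(G)$ as $M\to\infty$. Indeed, fix a posterior law. If its minimal truncated risks stay bounded, then near-minimizers stay bounded, and Fatou's lemma shows that the limit is its minimal untruncated risk. Monotone convergence then applies.

Letting $\varepsilon\to0$, $M\to\infty$ and $\eta\to0$, we obtain $\liminf r_\varepsilon^{-p}R_\varepsilon(B)\ge\mathsf C$. Proposition 1 then shows that $\mathsf C<\infty$.

To see that $\mathsf C>0$, take $G(x)=c\sum_{k\in\mathbb Z^d}\epsilon_k\chi(x-k-y)$, with independent signs $\epsilon_k$ and $y$ uniform on $[0,1]^d$. For small $c$ this field is in $\mathscr G(\vartheta)$. Even if $y$ is known, no sign can be recovered without error, so $b(G)>0$.

### 6.2. Step 2: fields with stationary increments

Magnified functions of $B$ need not be tight, since only their differences are controlled. We must therefore consider a wider class of fields than $\mathscr G(\vartheta)$. Let $\mathscr S_0=\{\sum_i\partial_i^{l_i}\psi_i:\psi_i\in\mathscr S\}$.

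**Proposition 2.** *Let $G$ be a random $C^\infty$ function such that $D=(\partial_i^{l_i}G)_{i\le d}$ is stationary and $[G]_i\le1$ for all $i$. Let $Y=G\,dx+W$, with $W$ independent of $G$. For every $a$ and $\eta>0$ there is a function $\Phi$ of the form (3), with all $\psi_\nu\in\mathscr S_0$, such that*
$$|W(\varphi_a)-\Phi(Y)|_p\le\mathsf C^{1/p}+\eta.$$

*Proof.* Write $\varphi=\varphi_a$. Order the directions so that $p_1=\dots=p_m>p_{m+1}\ge\dots\ge p_d$, possibly with $m=d$. Fix an accurate $k$ and put $A_{i,R}=k_{i,R^{1/s_i}}$. By Lemma 1, $(1-A_{i,R})G$ is a stationary field, and
$$|(1-A_{i,R})G(0)|_{p_i}\le CR,\qquad|\partial_i^{l_i}A_{i,R}G(0)|_{p_i}\le CR^{1-l_i/s_i}.\tag{6}$$

On the canonical space of $D$, let $\mathsf E_i$ be the conditional expectation given the events invariant under shifts in direction $i$. These operators commute with each other and with all shifts. By the mean ergodic theorem, $A_{i,R}\to\mathsf E_i$ strongly in $\mathbb L_q$ as $R\to\infty$, for $1\le q<\infty$.

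*(i) A stationary approximation.* Put
$$\Pi_R=A_{1,R}\cdots A_{m,R},\qquad Z_{n,R}=\mathsf E_1\cdots\mathsf E_{n-1}(1-A_{n,R})G\quad(m<n\le d).$$
Let $Z'_{n,R}$ be $Z_{n,R}$ truncated at a level so high that $|Z'_{n,R}(0)-Z_{n,R}(0)|_{p_n}\le1/R$. It is still constant in the directions $1,\dots,n-1$. Set
$$G_R=\varphi*\Big\{(1-\Pi_R)G+\sum_{n>m}Z'_{n,R}\Big\}.$$
This field is stationary and smooth. By (6), it and all its derivatives are in $\mathbb L_{p_1}$. We claim that
$$\sup_{R\ge1}[G_R]_i\le C_1,\qquad\partial_i^{l_i}G_R(0)\to\varphi*D_i(0)\ \text{ in }\mathbb L_{p_i}\text{ as }R\to\infty.\tag{7}$$

Fix $i$. The terms with $n>i$ are constant in direction $i$ and play no role. For $n\le i$ we have $p_i\le p_n$. So replacing $Z'_{n,R}$ by $Z_{n,R}$ changes the seminorm, and the derivative in $\mathbb L_{p_i}$, by at most $C/R$. After this replacement, all the operators involved commute with differences and are bounded on $\mathbb L_{p_i}$ uniformly in $R$. This proves the first claim.

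For $i\le m$, the second claim follows from (6). For $i>m$, we have $p_i<\infty$, and $\varphi*D_i(0)\in\mathbb L_{p_i}$ by Lemma 1. By the ergodic theorem, the sum telescopes in the limit to $(1-\mathsf E_1\cdots\mathsf E_i)(\varphi*D_i)$. Finally $\mathsf E_i(\varphi*D_i)=0$ by (6). This proves (7).

*(ii) Averaging over scales.* By (7),
$$t^{-s_i}|\Delta_{i,t}G_R(0)|_{p_i}\le\min\big\{C_1,\ 1+o(1)\,t^{l_i-s_i},\ C_R\,t^{-s_i}\big\},$$
where $o(1)$ refers to $R\to\infty$. So the set of $t$ at which the left side exceeds $1+\eta$ is bounded, and it moves off to infinity with $R$.

Similarly, the Fourier multiplier of $1-\Pi_R$ is bounded uniformly in $R$. Its modulus exceeds $1+\eta$ only within a compact subset of $\mathbb R^m\setminus\{0\}$, and this subset shrinks to $0$ as $R\to\infty$.

Choose $R_1<\dots<R_N$ so far apart that the exceptional sets of each kind are disjoint. Let $\bar G$ and $\bar\Pi$ be the averages of the $G_{R_\nu}$ and of the $\Pi_{R_\nu}$. Put $\phi=\varphi-\bar\Pi\varphi$ and $\lambda=1+2\eta$. At each $t$, and at each frequency, at most one of the $N$ terms is exceptional. Hence, for $N$ and $R_1$ large,
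$$\bar G/\lambda\in\mathscr G(\vartheta),\qquad|\hat\phi|\le\lambda,\qquad\|\varphi-\phi\|_2\le\eta.\tag{8}$$
Moreover $\bar G=\phi*G+Z$, where $Z$ is a function of the fields $Z_{n,R_\nu}$.

*(iii) The field $Z$ is observable.* Let $\mathcal Y$ be the completed $\sigma$-field generated by $Y(\psi)$, $\psi\in\mathscr S_0$. By density, $Y(\sum\partial_i^{l_i}\psi_i)$ is $\mathcal Y$-measurable for all $\psi_i\in C_c^\infty$. Since $k$ is accurate, every function $(1-A_{i,R})\psi$ with $\psi\in C_c^\infty$ is of this form. In particular $\phi*Y$ is $\mathcal Y$-measurable, and so is
$$A_{1,R'}\cdots A_{n-1,R'}(1-A_{n,R})\,\varphi_{a'}*Y(x).$$
As $R'\to\infty$, the variance of its noise tends to zero because $n\ge2$, and its signal part tends to $\varphi_{a'}*Z_{n,R}(x)$. Letting $a'\to\infty$ shows that $Z_{n,R}(x)$ is $\mathcal Y$-measurable. So is $Z$.

*(iv) Conclusion.* We have
$$(\phi*Y+Z)/\lambda=\bar G/\lambda+\phi*W/\lambda.$$
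By (8), adding an independent stationary Gaussian noise with spectral density $1-|\hat\phi|^2/\lambda^2$ turns the last term into a standard white noise independent of $G$. By the definition of $\mathsf C$, some function $\hat G$ of the resulting observation satisfies $|\hat G-\bar G(0)|_p\le\lambda(\mathsf C^{1/p}+\eta)$.

Put $\Psi=Y(\phi)+Z(0)-\hat G$. Then $W(\phi)-\Psi=\hat G-\bar G(0)$. After averaging over the added noise, $\Psi$ belongs to $\mathbb L_p(\mathcal Y)$, and (8) gives
$$|W(\varphi)-\Psi|_p\le\lambda(\mathsf C^{1/p}+\eta)+C\eta.$$

The functions (3) with $\psi_\nu\in\mathscr S_0$ are dense in $\mathbb L_p(\mathcal Y)$. Indeed, let an element of the dual space annihilate them. By uniqueness of Fourier transforms, its conditional expectation given finitely many $Y(\psi)$, $\psi\in\mathscr S_0$, is zero, so it vanishes. Since $\eta$ is arbitrary, the proposition follows. □

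### 6.3. Step 3: a good candidate

Take $\varepsilon_n\to0$ and $f^{(n)}\in B$ along which $r_\varepsilon^{-p}\mathbb E\|f_\varepsilon^*-f\|^p$ tends to $\limsup r_\varepsilon^{-p}R_\varepsilon(f^*_\varepsilon,B)$. Choose $h$ in the grid of Section 3.4 with $h_i/\bar h_i\to1$. This is possible because $\varepsilon^2\ll\bar h_i\ll1$. Then $\sigma_h\sim r_\varepsilon$.

Fix $a$ and $\eta>0$. With $t_n$ uniform on $[0,1]^d$, put
$$g_n(x)=\sigma_h^{-1}f^{(n)}(t_n+h.x),\qquad G_n=\varphi_a*g_n,\qquad D^{(n)}=(\partial_i^{l_i}G_n)_{i\le d}.$$
Uniformly in $x$ and $t$, we have $|\Delta_{i,t}g_n(x)|_{p_i}\le(1+o(1))t^{s_i}$. By Lemma 1, each derivative of $D^{(n)}$ is bounded in $\mathbb L_1(\mathbb P)$, uniformly in $n$ and $x$. By Sobolev embedding, $D^{(n)}$ is tight in $C^\infty$. Along a subsequence it converges in law to some $D$. A fixed shift changes the law of $D^{(n)}$ by $o(1)$ in total variation, so $D$ is stationary.

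Subtract from $G_n$ its Taylor polynomial at $0$ of degree less than $l_i$ in each $x_i$. This changes neither its differences $\Delta_{i,t}$ nor its integrals against $\mathscr S_0$. By Taylor's formula, applied one variable at a time, the result is a continuous linear function of $D^{(n)}$. It therefore converges in law to a field $G$ with $\partial_i^{l_i}G=D_i$. By Fatou's lemma, $[G]_i\le1$.

Take $\Phi$ from Proposition 2. The map $g\mapsto\mathbb E|W(\varphi_a)-\Phi(g+W)|^p$ is a bounded continuous function of finitely many integrals $\int g\psi_\nu$. Hence, along the subsequence,
$$\lim_n|W(\varphi_a)-\Phi(G_n+W)|_p\le\mathsf C^{1/p}+\eta.$$

Since $|\hat\varphi_a|\le1$, we can write $W=\varphi_a*W_0+W_1$, where $W_0$ is white and $W_1$ is an independent Gaussian noise. Then $G_n+W=\varphi_a*(g_n+W_0)+W_1$. Average over $W_1$. This replaces $W(\varphi_a)$ by $W_0(\bar\varphi_a)$, replaces each $\psi_\nu$ by $\varphi_a*\psi_\nu$, and multiplies each $c_\nu$ by a constant. Rounding the new coefficients to rationals, we obtain a fixed local rule $(a,\Phi')$ with
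$$\limsup_n|W_0(\bar\varphi_a)-\Phi'(g_n+W_0)|_p\le\mathsf C^{1/p}+2\eta.\tag{9}$$

### 6.4. Step 4: upper bound

Every candidate satisfies
$$(f_{h,a,\Phi}-f)(t)=\int\bar\varphi_a(x)\big(e(t+h.x)-e(t)\big)dx+\sigma_h\big\{W_{h,t}(\bar\varphi_a)-\Phi(Y_{h,t})\big\}.\tag{10}$$
By Proposition 1, each candidate has risk at most $\varepsilon^{-C}$, and there are at most $\ell\varepsilon^{-2d}$ candidates. So the exceptional event of Theorem 1 contributes at most $\varepsilon^{-C}\exp(-\ell^2/2)=o(r_\varepsilon^p)$ to the risk of $f_\varepsilon^*$.

For large $n$, the estimator $f_{h,a,\Phi'}$ of Step 3 is a candidate. The first term of (10) then has norm at most $\omega(2/a)$. The second is controlled by (9) and Fubini's theorem. Theorem 1 and Proposition 1 give
$$\limsup_{\varepsilon\to0}r_\varepsilon^{-1}R_\varepsilon(f_\varepsilon^*,B)^{1/p}\le\mathsf C^{1/p}+2\eta+Ca^{-c}.$$
Let $\eta\to0$ and $a\to\infty$. Together with Step 1, this proves the theorem. □

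## 7. Proof of Theorem 3

### 7.1. Step 1: a path of scales

Put $r_*=(2U)^{w_0/2}r_\varepsilon$. We must prove that
$$R_\varepsilon(B)\sim\mathsf G\,r_*^p\,U\int_0^1\theta^{pw_0/2}d\theta.$$
For $u\in\mathbb R$, define
$$r(u)=r_*e^{u/p},\qquad h_i(u)=(r_*/L_i)^{1/s_i}e^{-\gamma_iu},\qquad n(u)=e^{-u}/V_{h(u)}.$$
Then $r(u)^2V_{h(u)}=2U\varepsilon^2$ and $n(u)=c\,U^{w_0-1}e^{(1-2/p)(U-u)}$.

A function $F$, expressed *in the units of $u$*, becomes $F^u(x)=F(h(u).x)/r(u)$. In these units the noise level is $(2U)^{-1/2}$, and
$$\|F\|_p^p=\frac{r_*^p}{n(u)}\|F^u\|_p^p,\qquad\|F\|_{p_i}^{p_i}=\frac{(L_ih_i(u)^{s_i})^{p_i}}{n(u)}\|F^u\|_{p_i}^{p_i}.\tag{11}$$
In particular, $[f^u]_i^{p_i}\le n(u)$ for $f\in B$.

### 7.2. Step 2: lower bound

At each scale we use a sparse prior of the kind introduced in [3]. Fix a nonzero $g\in C_c^\infty$ and a small $\eta>0$. The quotient $\mathsf Q$ is invariant under multiplication by constants and under dilation of each coordinate.

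For $\theta\in[\eta,1-\eta]$, choose $g_\theta=c\,g(\cdot/b)$, with $b\in(0,\infty)^d$, and $m_\theta=1/V_b$ such that
$$\|g_\theta\|_2=(1-\eta)\sqrt\theta,\qquad m_\theta J_i(g_\theta)=(1-\eta)\gamma_i\quad(i\le d).$$
The last $d$ equations make $b_i$ proportional to $c^{1/s_i}$, and the first then determines $c$. The solution is continuous in $\theta$, and
$$m_\theta\|g_\theta\|_p^p=\mathsf Q(g)(1-\eta)^{1+pw_0}\theta^{pw_0/2}.\tag{12}$$

*The prior.* Let $u$ range over the multiples of $1/U$ in $[\eta U,(1-\eta)U]$. Let $\beta_u$ be the function that equals $g_{u/U}$ in the units of $u$. Put $N_u=\lfloor m_{u/U}\,n(u)/U\rfloor$. These numbers tend to infinity uniformly in $u$.

Give each $u$ its own slab of $[0,1]^d$, of width of order $U^{-2}$, and pack the slab with boxes of sides $Uh_i(u)$. From these boxes form $N_u$ disjoint groups of $M_u$ boxes, with $\log M_u=u+O(\log U)$. Independently in each group, pick one box uniformly and place a translate of $\beta_u$ at its centre. Let $f$ be the sum of these bumps.

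*The prior is supported in $B$.* Fix $i$ and $t>0$, and write $t=h_i(v)$. By (11),
$$N_u\|\Delta_{i,t}\beta_u\|_{p_i}^{p_i}\le(L_it^{s_i})^{p_i}\,U^{-1}q_{u/U}(u-v),\qquad q_\theta(y)=m_\theta e^{-\gamma_is_ip_iy}\|\Delta_{i,e^{\gamma_iy}}g_\theta\|_{p_i}^{p_i}.$$
The function $q_\theta(y)$ is jointly continuous and bounded by $Ce^{-c|y|}$. Its integral in $y$ is $1-\eta$.

Fix a large $A$. For $u\le v+A$ and small $\varepsilon$, the differences of the bumps stay inside their boxes, so the $p_i$-th powers of their norms add. As a Riemann sum, the total is at most $(1-\eta+o(1))(L_it^{s_i})^{p_i}$, uniformly in $v$. The bumps with $u>v+A$ have disjoint supports, and by (11) their sum has $\mathbb L_{p_i}$ norm at most $Ce^{-cA}L_it^{s_i}$. Hence $f\in B$ for all small $\varepsilon$.

*The Bayes risk.* In one group, the normalized observations along the $M_u$ translates are independent normal variables of variance one. The true box has mean $\mu=(1-\eta)\sqrt{2u}$, and the others have mean zero. The largest of the others is $(1+o_{\mathbb P}(1))\sqrt{2u}$. The posterior weight of a box with observation $z$ is proportional to $e^{\mu z}$. So the posterior probability $\pi^*$ of the true box tends to zero in probability, uniformly in $u$.

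On a box of posterior probability $\pi$, the posterior risk is at least $\|\beta_u\|_p^p\,\psi(\pi)$, where
$$\psi(\pi)=\min_y\{\pi|1-y|^p+(1-\pi)|y|^p\}\sim\pi\quad(\pi\to0).$$
The Bayes risk of the group is therefore at least $\|\beta_u\|_p^p\,\mathbb E[\psi(\pi^*)/\pi^*]=(1+o(1))\|\beta_u\|_p^p$. Sum over the groups, use (11) and (12), and let $\eta\to0$. Since $g$ is arbitrary,
$$\liminf_{\varepsilon\to0}\frac{R_\varepsilon(B)}{r_*^pU}\ge\mathsf G\int_0^1\theta^{pw_0/2}d\theta.\tag{13}$$

### 7.3. Step 3: the estimator

Fix $0<\eta\le1/5$. There are accurate kernels with $\mathbb L_1$ norm arbitrarily close to one. To obtain one, start from a smooth, even, compactly supported density. Cancel its moment of order $m\ge1$ by a multiple of $R^{-m-1}\phi_m(\cdot/R)$, where the $\phi_m\in C_c^\infty$ are dual to the monomials of degree less than $\max l_i$ and have the same parity. Then take $R$ large.

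After a dilation, we get an accurate $\kappa$ supported in $[-\frac12,\frac12]$ such that $k=\kappa*\kappa$ and $K=k^{\otimes d}$ satisfy
$$\|K\|_1\le1+\eta,\qquad0\le\hat K\le1+\eta.$$

Let $K_u$ be convolution with $K$ at bandwidth $h(u)$. Fix a large integer $A$ and put $\mathcal K_u=K_{u+A}-K_u$. Let $u_1$ be the first multiple of $A$ that is at least $U$. Sums over $u$ now run over $0,A,\dots,u_1-A$.

Let $\hat\Lambda_u(x)$ be the $\mathbb L_2$ norm of $(\mathcal K_uX_\varepsilon)^u$ on $x+[-2,2]^d$. We use a sliding form of block thresholding [10]:
$$\hat f(t)=K_0X_\varepsilon(t)+\sum_u\mathcal K_uX_\varepsilon(t)\,\mathbf 1\{\hat\Lambda_u(t/h(u))>\tau_u\},\qquad\tau_u=(1+\eta)\sqrt{u/U}+3\eta.$$

For a given $u$, write $n=n(u)$ and $g=(\mathcal K_uf)^u$. Let $\Lambda(x)=\Lambda_u(x)$ and $\mathcal M(x)$ be the $\mathbb L_2$ and $\mathbb L_p$ norms of $g$ on $x+[-2,2]^d$. Let $\Lambda'(x)$ be its $\mathbb L_2$ norm on $x+[-1,1]^d$.

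**Lemma 4.** *For $f\in B$, the following hold with constants that do not depend on $A$ or $u$.*

*(a) $\int\min(1,\mathcal M^p)\le Cn$. If $n\le1$, then also $\|f-K_uf\|_p\le Cr_*$.*

*(b) For $v\in\mathbb R$, the set $\{|g|>e^{v/p},\ \Lambda'\le2\}$ has measure at most $Cn\exp\{-v-c\operatorname{dist}(v,[0,A])\}$.*

*(c) If $\mathsf G<\infty$ and $\tau\le2$, then $\int|g|^p\mathbf 1\{\Lambda\le\tau\}\le n\{(1+\eta)^{p+1}\mathsf G\,\tau^{pw_0}A+C\}$.*

Applying (b) to $f/y$ and integrating gives
$$\int|g|^p\mathbf 1\{\Lambda\le2y\}\le Cy^pnA\qquad(y\ge1).\tag{14}$$

### 7.4. Step 4: stochastic terms

Put $F_u(t)=|\mathcal K_uf(t)|\,\mathbf 1\{\Lambda_u(t/h(u))\le\tau_u+\eta\}$. We show that, for fixed $A$ and $\eta$,
$$\big|\,\|\hat f-f\|\,\big|_p\le\Big\|\sum_uF_u\Big\|_p+o(r_*U^{1/p}).\tag{15}$$
In this step, constants may depend on $A$. The terms $\varepsilon K_0W$ and $f-K_{u_1}f$ are $O(r_*)$, the second by Lemma 4(a).

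In the units of $u$, let $N(x)$ be the $\mathbb L_2$ norm on $x+[-2,2]^d$ of the noise in $\mathcal K_uX_\varepsilon$. Then $|\hat\Lambda_u-\Lambda_u|\le N$ and $\mathbb EN\le CU^{-1/2}$. The multiplier of $\mathcal K_u$ has modulus at most $1+\eta$, so Gaussian concentration gives
$$\mathbb P(N>\mathbb EN+y)\le\exp\{-Uy^2/(1+\eta)^2\}.$$
In the original units, the noise at a point has standard deviation at most $Cr(u)U^{-1/2}$. Apart from the part bounded by $F_u$, the error in band $u$ has three parts.

*Noise kept where $\Lambda\le\eta$.* At each point this event has probability at most $e^{-u-cU}$. Use Hölder's inequality with an exponent close to one, and recall that $u\le U$. The $p$-th moment of this part is at most $Cr(u)^pe^{-u-c'U}=Cr_*^pe^{-c'U}$.

*Signal removed where $\Lambda>\tau_u+\eta$.* Here $N\ge\eta\Lambda/2$ and $\Lambda>4\eta$, so the probability is at most $e^{-cU\Lambda^2}$. Apply (14) on dyadic ranges of $\Lambda$, and then (11). The contribution is again at most $Cr_*^pe^{-c'U}$.

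There are $O(U)$ bands, so these two parts are negligible by the triangle inequality.

*Noise kept where $\Lambda>\eta$.* Since $p>2$, we have $\Lambda\le C\mathcal M$. By Lemma 4(a), the set $S_u=\{t:\Lambda_u(t/h(u))>\eta\}$ has measure at most $Cn(u)V_{h(u)}=Ce^{-u}$. Use Minkowski's inequality at each point, and the geometric growth of $r(u)$. The sum of these parts over $u$ has risk at most
$$CU^{-p/2}\int\Big(\sum_ur(u)\mathbf 1_{S_u}\Big)^p\le CU^{-p/2}\sum_ur(u)^pe^{-u}=o(r_*^pU).$$
This proves (15).

### 7.5. Step 5: summation of the bands

Constants are again independent of $A$. For $m\in\mathbb Z$, let
$$F_{u,m}=F_u\mathbf 1\{r(u+m)<F_u\le r(u+m+1)\}.$$
For fixed $m$, we have $\sum_uF_{u,m}\le C\max_uF_{u,m}$. Since $\tau_u+\eta\le2$, Lemma 4(b) and (11) give
$$\Big\|\sum_uF_{u,m}\Big\|_p\le Cr_*(U/A)^{1/p}e^{-c\operatorname{dist}(m,[0,A])}.$$
Sum this over $m\notin[\log A,A-1]$. What remains of $F_u$ takes its nonzero values in $(r(u+\log A),r(u+A)]$. For distinct $u$, these ranges are separated by a factor of at least $A^{1/p}$. Hence
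$$\Big\|\sum_uF_u\Big\|_p\le\frac1{1-A^{-1/p}}\Big(\sum_u\|F_u\|_p^p\Big)^{1/p}+Cr_*(U/A)^{1/p}\log A.\tag{16}$$

By (14), $\|F_u\|_p^p\le CAr_*^p$. So (15) and (16) give $R_\varepsilon(B)\le Cr_*^pU$, and (13) shows that $\mathsf G<\infty$. Clearly $\mathsf G>0$. Lemma 4(c) now applies and yields
$$\limsup_{\varepsilon\to0}\ \sup_{f\in B}\frac{\sum_u\|F_u\|_p^p}{r_*^pU}\le(1+\eta)^{p+1}\mathsf G\int_0^1\big((1+\eta)\sqrt\theta+4\eta\big)^{pw_0}d\theta+\frac CA.$$
Insert this in (16) and (15). Let $A\to\infty$ and then $\eta\to0$. The resulting bound matches (13). □

## 8. Appendix

### 8.1. Proof of Lemma 1

Write $l=l_i$, and let $S$ be the sum of $l$ independent variables uniform on $[0,b/l]$. The Steklov mean
$$g_1(x)=\sum_{m=1}^l(-1)^{m+1}\binom lm\mathbb E\,g(x+mSe_i)$$
satisfies
$$g-g_1=(-1)^l\,\mathbb E\,\Delta_{i,S}g,\qquad\partial_i^lg_1=\sum_{m=1}^l(-1)^{m+1}\binom lm\Big(\frac l{mb}\Big)^l\Delta_{i,mb/l}\,g.\tag{17}$$
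Apply each of the two operators to $g-g_1$ and to $g_1$. On $g-g_1$, each acts as convolution with a measure of bounded variation. On $g_1$, each gives such a convolution of $b^l\partial_i^lg_1$. For $1-k_{i,b}$, this follows from Taylor's formula and the vanishing moments. □

### 8.2. Proof of Lemma 2

Normalize so that $\sigma=1$. Put $u=Qf+z$ and $n=2^{|m|}$. The noise is $Z=Q\xi$, where $\xi$ takes independent standard normal values on the $n$ cells. Let $S=\int H_v(u+Z)$. The convolution of $\zeta_v$ with the law $\mathcal N(0,v)$ is $T\zeta(T\cdot)$. Hence $\mathbb ES=a^p$, where
$$a^p=\iint|u(t)+y/T|^p\zeta(y)\,dy\,dt.$$
Minkowski's inequality gives $|a-\|u\||\le C/T$. Convexity and the symmetry of $\zeta$ give $a\ge\max(\|u\|,c/T)$.

Bounding finitely many derivatives of $\hat\zeta_v$ gives $\int(1+|y|)^p|\zeta_v(y)|\,dy\le C\exp(T^2)$. Therefore $|H_v'(y)|\le C\exp(T^2)(1+|y|)^{p-1}$.

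The gradient of $S$ with respect to $\xi\in\mathbb R^n$ is an orthogonal projection of the vector of integrals of $H_v'(u+Z)$ over the cells. Bound the squared length of this vector by the product of its $\ell_\infty$ and $\ell_1$ norms. Hölder's inequality then gives
$$|\nabla S|\le C\exp(T^2)\,n^{-1/(2p)}(1+\|u\|+\|Z\|)^{p-1}.$$

The Maurey–Pisier inequality [22] states that $|S-\mathbb ES|_q\le C\sqrt q\,\big||\nabla S|\big|_q$ for $q\ge2$. Take $q=\ell^2$. Since $n\ge2^{\sqrt\ell}$, $T^2=\ell^{2/5}$ and $1+a\le CTa$, we get, for small $\varepsilon$,
$$|S-a^p|_q\le C\ell^p\exp(T^2)\,n^{-1/(2p)}(1+a)^{p-1}\le a^{p-1}/(3T).$$
By Markov's inequality, $|S-a^p|\le a^{p-1}/T$ with probability at least $1-\exp(-\ell^2)$. On this event $|S_+^{1/p}-a|\le1/T$. In the original units the error is at most $C\sigma/T\le\rho_m$. □

### 8.3. Proof of Proposition 1

We first bound the error at one level.

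**Lemma 3.** *For every integer $\lambda\ge0$,*
$$\big|\langle\hat\theta_j-\theta_j\rangle_p\big|_p\le C\big\{\langle\,|\theta_j|\wedge2\lambda\sigma_j\rangle_p+\sigma_j2^{-\lambda}+\sigma_j/n_j\big\}.$$

*Proof.* Take $\sigma_j=1$, drop the index $j$, and put $\beta(\lambda)=\langle|\theta|\wedge2\lambda\rangle_p$. Coordinatewise,
$$|S_\lambda y-\theta|\le|\theta|\wedge2\lambda+(|\xi|-\lambda)_+\le|\theta|\wedge2\lambda+2^{|\xi|-\lambda}.$$
So, on the event $\Omega=\{\langle2^{|\xi|}\rangle_p\le c_p\}$, we have $\langle S_\lambda y-\theta\rangle_p\le\beta(\lambda)+c_p2^{-\lambda}$ for all $\lambda$.

Let $\lambda^*$ be the largest $\lambda\in\mathbb N\cup\{\infty\}$ with $\beta(\lambda)\le c_p2^{-\lambda}$. On $\Omega$ it is admissible, and so $\langle\hat\theta-\theta\rangle_p\le6c_p2^{-\lambda^*}$. If $\lambda\le\lambda^*$, this is at most $6c_p2^{-\lambda}$. If $\lambda>\lambda^*$, it is at most $12\beta(\lambda^*+1)\le12\beta(\lambda)$.

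In all cases $\langle\hat\theta-\theta\rangle_p\le4c_p+\langle\xi\rangle_p$. The variable $2^{p|\xi|}$ has all its moments, so $\mathbb P(\Omega^c)\le Cn^{-2p}$. The Cauchy–Schwarz inequality completes the proof. □

We use standard properties of the Meyer basis [18], valid for $1\le q\le\infty$. A function of level $j$ with normalized coefficients $\theta_j$ has $\mathbb L_q(\mathbb T)$ norm at most $C\langle\theta_j\rangle_q$, and is a trigonometric polynomial of degree at most $C2^{j_i}$ in $t_i$. Conversely, the coefficients of a periodic function $g$ satisfy $\langle\theta_j\rangle_q\le C\|g\|_{\mathbb L_q(\mathbb T)}$. If $j_i\ge1$, they also satisfy $\langle\theta_j\rangle_q\le C2^{-j_il_i}\|\partial_i^{l_i}g\|_{\mathbb L_q(\mathbb T)}$.

Together with (17), these give $\langle\theta_j\rangle_{p_i}\le CL_i2^{-j_is_i}$ for $f\in B$. For $j_i=0$, use $\|f\|_{p_i}\le\|\Delta_{i,t}f\|_{p_i}$ with $t$ larger than the side of $\mathcal D$. In particular, the wavelet series of $f$ converges to $f$ in $\mathbb L_1$.

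Put $u_i=j_i+\log_2\bar h_i$. Then
$$\langle\theta_j\rangle_{p_i}\le Cr_\varepsilon2^{-s_iu_i},\qquad\sigma_j\le Cr_\varepsilon2^{\sum u_i/2}.$$
Let $v_0,\dots,v_d\ge0$ have sum one and satisfy $\sum_{i\ge1}v_i/p_i\le1/p$. Hölder's inequality gives
$$\langle|\theta_j|\wedge\sigma_j\rangle_p\le\sigma_j^{v_0}\prod_i\langle\theta_j\rangle_{p_i}^{v_i}\le Cr_\varepsilon2^{\sum_iu_i(v_0/2-v_is_i)}.$$
Since $\Gamma<2$, (2) shows that every $v$ near $w$ in the hyperplane $\sum v_i=1$ is allowed. The map $v\mapsto(v_0/2-v_is_i)_i$ is an affine bijection from this hyperplane onto $\mathbb R^d$, and it sends $w$ to $0$. So we can choose $v$ with $v_0/2-v_is_i=-c\operatorname{sign}(u_i)$ for all $i$. The bound becomes $Cr_\varepsilon2^{-c|u|}$, where $|u|=\sum|u_i|$.

Apply Lemma 3 with $\lambda=1+\lceil|u|\rceil$. With a smaller $c\le1$, the component $e_j$ of $e$ at level $j$ satisfies
$$\big|\,\|e_j\|_{\mathbb L_p(\mathbb T)}\big|_p\le Cr_\varepsilon2^{-c|u|}+C\varepsilon2^{-|j|/2}.$$
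Summing over $j$ proves the convergence of the pilot and the first assertion.

By Bernstein's inequality, a shift with $|y_i|\le\delta\bar h_i$ changes $e_j$ by at most $\min(2,C\delta2^{|u|})\|e_j\|_{\mathbb L_p(\mathbb T)}$. This minimum is at most $C(\delta2^{|u|})^{c/2}$. Summing again gives the second assertion.

For the third, fix $\delta$ and take $j$ with $\delta\bar h_i/2<2^{-j_i}\le\delta\bar h_i$. For small $\varepsilon$ we have $j\in I$ and $\rho_j\le C\delta^{-d/2}T^{-1/4}r_\varepsilon$. Jensen's inequality gives $\|e-P_je\|\le2^{d/p}\omega(\delta)$. Let $\varepsilon\to0$ and then $\delta\to0$. □

### 8.4. Proof of Lemma 4

We work in the units of $u$. Let $K^v$ be convolution with $K$ at bandwidth $(e^{-\gamma_iv})_i$, so that $g=(K^A-K^0)f^u$. Lemma 1 and (11) give $[g]_i\le Cn^{1/p_i}$ and
$$\|\Delta_{i,t}g\|_{p_i}\le n^{1/p_i}t^{s_i}\Big\{\min\big(1+\eta,\ C(te^{\gamma_iA})^{l_i-s_i}\big)+Ct^{l_i-s_i}\Big\}.\tag{18}$$

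*(a)* Change the bandwidths one direction at a time and use $k=\kappa*\kappa$. This gives
$$(K^{v+1}-K^v)f^u=\sum_i\phi_{v,i}*z_{v,i},\qquad z_{v,i}=(\kappa_{i,e^{-\gamma_i(v+1)}}-\kappa_{i,e^{-\gamma_iv}})f^u.$$
For $v\ge0$, the kernel $\phi_{v,i}$ is supported in $[-1,1]^d$, with $\|\phi_{v,i}\|_1\le C$ and $\|\phi_{v,i}\|_\infty\le Ce^{2v/p}$. By Lemma 1, $\|z_{v,i}\|_{p_i}\le Cn^{1/p_i}e^{-v(1/p_i-1/p)}$.

By Young's inequality, both $\|\phi_{v,i}*z_{v,i}\|_p$ and the $\mathbb L_{p_i}$ norm of $x\mapsto\|\phi_{v,i}*z_{v,i}\|_{\mathbb L_p(x+[-2,2]^d)}$ are at most
$$Cn^{1/p_i}\exp\{-v(1-2/p)(1/p_i-1/p)\}.$$
This is summable over $v\in\mathbb N$. Thus $\mathcal M\le\sum_i\mathcal M_i$ with $\|\mathcal M_i\|_{p_i}^{p_i}\le Cn$. The first claim follows, since $\min(1,y^p)\le y^{p_i}$.

If $n\le1$, then $\|f^u-K^0f^u\|_p\le C\sum_in^{1/p_i}\le Cn^{1/p}$, and (11) gives the second claim. We also record that $g=\sum_ig_i$ with $\|g_i\|_{p_i}^{p_i}\le Cn$.

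*(b)* For $v$ below any fixed constant, apply Markov's inequality to the $g_i$ and use $p_i<p$. Now let $v\ge0$. On $\{\Lambda'\le2\}$, the Cauchy–Schwarz inequality gives $|K^vg|\le C_0e^{v/p}$. By Lemma 1 and (18), $g-K^vg$ is a sum of $d$ functions, the $i$-th of which has $\mathbb L_{p_i}$ norm at most
$$Cn^{1/p_i}e^{-v(1/p_i-1/p)}e^{-c(v-A)_+}.$$
By Markov's inequality, $\{|g|>2C_0e^{v/p},\ \Lambda'\le2\}$ has measure at most $Cne^{-v-c(v-A)_+}$. Shifting $v$ by a constant gives (b).

*(c)* Take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\|\chi\|_p^p\ge1/(1+\eta)$. Put $\chi_z=\chi(\cdot-z)$ and $Q_z=z+[0,1]^d$. Let $\mathcal Z$ be the set of $z$ such that $\mathcal M(z)>1$ and $Q_z$ meets $\{\Lambda\le\tau\}$.

For $z\in\mathcal Z$, we have $\|\chi_zg\|_2\le\tau$, and $\Lambda'\le2$ on $Q_z$. By (a), $\mathcal Z$ has measure at most $Cn$. By (b) and $p_i<p$,
$$\int_{\mathcal Z}\|g\|_{\mathbb L_{p_i}(Q_z)}^{p_i}dz\le Cn+\int|g|^{p_i}\mathbf 1\{|g|>1,\ \Lambda'\le2\}\le Cn.\tag{19}$$

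Write $\|\chi\|_p^p=\int\chi_z(x)^p\,dz$. Use (a) for $z\notin\mathcal Z$. For $z\in\mathcal Z$, use the definition of $\mathsf G$, and then Hölder's inequality with $\sum\alpha_i=1$. This gives
$$\|\chi\|_p^p\int|g|^p\mathbf 1\{\Lambda\le\tau\}\le Cn+\mathsf G\,\tau^{pw_0}\prod_i\Big(\frac1{\gamma_i}\int_{\mathcal Z}J_i(\chi_zg)\,dz\Big)^{\alpha_i}.\tag{20}$$

Fix $i$ and put $\Theta(t)=(\int_{\mathcal Z}\|\Delta_{i,t}(\chi_zg)\|_{p_i}^{p_i}dz)^{1/p_i}$. By (19), $\Theta(t)\le Cn^{1/p_i}$ for all $t$.

Fix $b>0$ so that $(2l_i+1)b$ is smaller than the distance from the support of $\chi$ to the boundary of the unit cube. For $t\le b$, apply (5). The first term contributes at most $\|\Delta_{i,t}g\|_{p_i}$ to $\Theta(t)$. In the other terms $|\Delta^m_{te_i}\chi_z|\le Ct^m$, and we split $g=k_{i,b}g+g^\circ$.

* The part $k_{i,b}g$ involves only the values of $g$ on $Q_z$ and is smooth in direction $i$. By (19), it contributes at most $Cn^{1/p_i}t^{l_i}$.
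* By Lemma 1, $\|g^\circ\|_{p_i}+[g^\circ]_i\le Cn^{1/p_i}$. Marchaud's inequality [2] then gives $\|\Delta_{te_i}^{l_i-m}g^\circ\|_{p_i}\le Cn^{1/p_i}t^{\min(l_i-m,\,s_i-1/2)}$.

Consequently $\Theta(t)\le\|\Delta_{i,t}g\|_{p_i}+Cn^{1/p_i}t^{s_i+c}$ for $t\le b$. Using (18), integrate separately over $t<e^{-\gamma_iA}$, over $e^{-\gamma_iA}\le t\le b$ and over $t>b$. We obtain
$$\int_{\mathcal Z}J_i(\chi_zg)\,dz=\int_0^\infty\frac{\Theta(t)^{p_i}}{t^{s_ip_i}}\frac{dt}t\le n\big\{(1+\eta)^{p}\gamma_iA+C\big\}.$$
Substituting in (20) proves (c). □
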